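# A Short Proof of Sequential Ignorability under Sequential Irrelevance

Claude

*Autonomous unpublished manuscript*

**Abstract** Dawid and Constantinou showed that, in a discrete sequential decision problem, *extended stability* and *sequential irrelevance* together imply *simple stability* (or *sequential ignorability*), with no positivity condition. Their proof rests on an inductive lemma comparing the null events of the observational and interventional regimes. We give a direct proof that needs no such comparison. It consists of one application of the chain rule, one division, and a summation. A measure-theoretic form of the same argument shows that only the actions need be discrete: all other variables, observable or not, may take values in arbitrary measurable spaces.

**Keywords** Causal inference · Dynamic treatment strategy · Likelihood ratio · Positivity · Stability

## 1 Introduction

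A patient with a chronic illness is treated in stages, and each treatment is chosen in the light of what has happened so far. To assess a proposed rule for making these choices, we usually have to rely on the records of doctors who were not following it, and who may have acted on information they did not write down. The $G$-computation method of Robins (1986) can be applied to such records when they cover the relevant histories, and each new observation depends on the recorded past just as it would under the proposed rule. In the decision-theoretic account of Dawid and Didelez (2010), the latter property is called *simple stability*.

One ground for expecting simple stability is *sequential irrelevance*: the unrecorded information, whatever its influence on treatment, is of no help in predicting the next observation. Dawid and Didelez (2010, Theorem 6.2) justified this under a positivity condition involving the unrecorded variables. The main result of Dawid and Constantinou (2014, Theorem 6.1) is that, for discrete variables, no positivity is needed if irrelevance holds under the proposed rule. Their proof, the only one we know, first shows by induction that certain histories possible in one regime are possible in the other, and then averages over those histories. (Our references to that paper are to the version arXiv:1307.1077.)

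Here we prove the same theorem directly, from two familiar ingredients. The first is the separation of a joint distribution into factors contributed by Nature and factors contributed by the treatment rule, which underlies the work of Robins (1986) and appears as equation (1) of both papers just cited. The second is the ratio of the treatment factors in two regimes, as used in inverse probability weighting (Robins et al, 2000; Murphy et al, 2001). In that method one divides by the observational treatment probabilities, and so needs positivity. Our point is that the present theorem calls for the reciprocal ratio, whose denominator is automatically positive wherever there is anything to prove.

We fix notation in § 2 and state the conditions in § 3. The proof is given in § 4, and compared there with the original. In § 5, which is not needed for § 4, we extend the theorem to problems in which only the actions are discrete. Section 6 concludes, and the Appendix shows why the two regimes cannot exchange roles.

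## 2 A sequential decision problem

### 2.1 Notation and terminology

The setting is that of Dawid and Constantinou (2014). Variables arise in the order
$$(L_1,U_1,A_1,\ldots,L_n,U_n,A_n,L_{n+1}),$$
where the $L_i$ are *observable*, the $U_i$ are *unobservable*, the $A_i$ are *actions*, and $Y\equiv L_{n+1}$ is the outcome. We take $U_{n+1}$ to be constant, write $\overline L_i$ for $(L_1,\ldots,L_i)$, *etc.*, and use lower case for values. The observable history before stage $i$ is
$$H_i:=(\overline L_{i-1},\overline A_{i-1}).$$
Empty sequences are treated as constants, and empty products equal $1$.

The variables have joint distribution $P_o$ in the *observational regime* $o$, and $P_s$ in an *interventional regime* $s$. Every definition below concerns one strategy at a time, so we fix $s$ and let the non-random *regime indicator* $\sigma$ range over $\{o,s\}$.

### 2.2 Conditional independence

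We use two forms of conditional independence (Dawid, 1979; Constantinou and Dawid, 2017).

- $X\perp\!\!\!\perp V\mid(Z\,;s)$ means that, for each bounded measurable $\phi$, some function of $Z$ is a version of $\mathbb E\{\phi(X)\mid V,Z\,;s\}$.
- $X\perp\!\!\!\perp\sigma\mid Z$ means that, for each bounded measurable $\phi$, a single function of $Z$ is a version of both $\mathbb E\{\phi(X)\mid Z\,;o\}$ and $\mathbb E\{\phi(X)\mid Z\,;s\}$.

For discrete variables we write $p(\cdot\,;\sigma)$ for mass functions. A *version* of $p(x\mid z\,;\sigma)$ is obtained by assigning an arbitrary distribution for $X$ to each $z$ with $p(z\,;\sigma)=0$. Every version satisfies
$$p(z,x\,;\sigma)=p(z\,;\sigma)\,p(x\mid z\,;\sigma)$$
for all $(z,x)$, since both sides vanish when $p(z\,;\sigma)=0$. Hence the chain rule holds at every configuration, whichever versions are used.

In these terms, the first property says that $p(x\mid z\,;s)$ is a version of $p(x\mid v,z\,;s)$. The second says that $p(x\mid z\,;o)$ and $p(x\mid z\,;s)$ have a common version. Equivalently, they agree at each $z$ having positive probability in both regimes, since at any other $z$ at least one of them may be chosen freely.

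## 3 Sequential ignorability

### 3.1 Simple stability

The property to be established involves only the observable variables and the actions.

**Definition 3.1** *Simple stability* is the property
$$L_i\perp\!\!\!\perp\sigma\mid H_i\qquad(i=1,\ldots,n+1).\tag{1}$$

### 3.2 Extended stability and control strategies

We shall assume that Nature responds to the complete past in the same way in both regimes, and that the strategy makes no use of the unobservable variables.

**Definition 3.2** *Extended stability* is the property
$$(L_i,U_i)\perp\!\!\!\perp\sigma\mid(H_i,\overline U_{i-1})\qquad(i=1,\ldots,n+1).\tag{2}$$

**Definition 3.3** We call $s$ a *control strategy* when
$$A_i\perp\!\!\!\perp\overline U_i\mid(H_i,L_i\,;s)\qquad(i=1,\ldots,n).\tag{3}$$

Dawid and Constantinou also ask that the action probabilities of a control strategy be known to the analyst. This plays no part in the argument.

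### 3.3 Sequential irrelevance

The last assumption is imposed in the interventional regime alone.

**Condition 3.4 (Sequential irrelevance under $s$)**
$$L_i\perp\!\!\!\perp\overline U_{i-1}\mid(H_i\,;s)\qquad(i=1,\ldots,n+1).\tag{4}$$

## 4 Discrete case

**Theorem 4.1 (Dawid and Constantinou, 2014)** *If all variables are discrete, then extended stability (2), the control strategy property (3) and sequential irrelevance (4) imply simple stability (1).*

*Proof* Fix $i$, and abbreviate $(h_i,\overline u_{i-1},l_i)$ to $(h,u,l)$. Let $h$ have positive probability in both regimes. We must show that $p(l\mid h\,;o)=p(l\mid h\,;s)$.

By the chain rule,
$$p(h,u,l\,;\sigma)=\Bigg\{\sum_{u_i}\prod_{j\le i}p(l_j,u_j\mid h_j,\overline u_{j-1}\,;\sigma)\Bigg\}\times\underbrace{\prod_{j<i}p(a_j\mid h_j,l_j,\overline u_j\,;\sigma)}_{g_\sigma(h,u)}.\tag{5}$$
Choose versions so that, by (2), the term in braces is the same in both regimes and, by (3), $g_s(h,u)=g_s(h)$ is free of $u$. Since $p(h\,;s)>0$, (5) forces $g_s(h)>0$. So, with $\lambda(h,u):=g_o(h,u)/g_s(h)$,
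$$p(h,u,l\,;o)=\lambda(h,u)\,p(h,u,l\,;s)=\lambda(h,u)\,p(h,u\,;s)\,p(l\mid h\,;s)\tag{6}$$
for all $u$ and $l$, the second equality being (4). Summing (6) over $l$ identifies $\lambda(h,u)\,p(h,u\,;s)$ as $p(h,u\,;o)$. Summing (6) over $u$ therefore gives $p(h,l\,;o)=p(h\,;o)\,p(l\mid h\,;s)$, as required. ∎

### 4.1 Connexions

The reduction to histories $h$ that are possible in both regimes is shared with the original proof. From there, Dawid and Constantinou transfer the conditional probability $p(l\mid h,u\,;\sigma)$ from one regime to the other. This is legitimate only if the pair $(h,u)$ is also possible in both. Their Lemma 6.1 supplies the guarantee:
$$p(h\,;s)>0\ \text{ and }\ p(h,u\,;o)>0\quad\Longrightarrow\quad p(h,u\,;s)>0.\tag{7}$$
It is proved by induction on the stage, through a chain of six equalities whose terms must all be positive. The theorem then follows from a second calculation, with sums restricted to the observational support.

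The proof above transfers joint probabilities instead. Equation (6) holds for every $u$, possible or not, so the lemma, its induction and the restricted sums all disappear. We never use (7), although it can be read off afterwards from $p(h,u\,;o)=\lambda(h,u)\,p(h,u\,;s)$.

Equation (6) also shows why the theorem is true. Given $h$, the observational regime is a reweighting of the interventional regime by a function of $u$. Under $s$ the next observation is conditionally independent of the unobservable past, so no such reweighting can alter its distribution.

## 5 Discrete actions

We now suppose that each $A_i$ takes countably many values, while the $L_i$ and $U_i$ take values in arbitrary measurable spaces. Neither densities nor regular conditional distributions are assumed to exist.

Write $X_i:=(H_i,\overline U_{i-1})$ for the complete past, so that $X_{i+1}$ consists of $(X_i,L_i,U_i,A_i)$. For each action $a$, let $\pi_j^\sigma(a)$ be a $[0,1]$-valued measurable function of $(X_j,L_j,U_j)$ that is a version of $P_\sigma(A_j=a\mid X_j,L_j,U_j)$. The counterpart of $g_\sigma$ is
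$$G_i^\sigma:=\prod_{j<i}\pi_j^\sigma(A_j),$$
a function of $X_i$. The following lemma takes the place of (5).

**Lemma 5.1** *Suppose the actions are discrete and (2) holds. Then, for $i=1,\ldots,n+1$ and any bounded measurable function $F$ of $(X_i,L_i,U_i)$,*
$$\mathbb E(G_i^sF\,;o)=\mathbb E(G_i^oF\,;s).\tag{8}$$

*Proof* Define finite measures by $d\mu_i=G_i^s\,dP_o$ and $d\nu_i=G_i^o\,dP_s$. Suppose they agree on events determined by $X_i$. This is so for $i=1$, since $X_1$ is constant and both measures have mass $1$.

Let $B$ be an event determined by $X_i$, and $C$ one determined by $(L_i,U_i)$. By (2), the conditional probability of $C$ given $X_i$ has a version $m(X_i)\in[0,1]$ common to both regimes. As $G_i^s$ and $G_i^o$ are functions of $X_i$,
$$\mu_i(B\cap C)=\int_B m(X_i)\,d\mu_i=\int_B m(X_i)\,d\nu_i=\nu_i(B\cap C).$$
The events $B\cap C$ form a $\pi$-system containing the whole space. So $\mu_i$ and $\nu_i$ agree on all events determined by $(X_i,L_i,U_i)$, which gives (8).

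Now let $i\le n$, and let $D$ be any event determined by $(X_i,L_i,U_i)$. Conditioning on these variables in each regime, we find
$$\mu_{i+1}(D\cap\{A_i=a\})=\int_D\pi_i^s(a)\,\pi_i^o(a)\,d\mu_i=\int_D\pi_i^o(a)\,\pi_i^s(a)\,d\nu_i=\nu_{i+1}(D\cap\{A_i=a\}).$$
Every event determined by $X_{i+1}$ is a countable disjoint union of events of this form, so our supposition holds at stage $i+1$. ∎

**Theorem 5.2** *If the actions are discrete, then (2), (3) and (4) imply simple stability (1).*

*Proof* Fix $i$. By (3) we may take each $\pi_j^s(a)$ to be a function of $(H_j,L_j)$, so that $G_i^s$ is a function of $H_i$. Also $G_i^s>0$ a.s. $[P_s]$, because for each $j$
$$P_s\{\pi_j^s(A_j)=0\}=\sum_a\mathbb E\big[\pi_j^s(a)\,\mathbf 1\{\pi_j^s(a)=0\}\,;s\big]=0.$$

Let $\phi$ be bounded and measurable, and let $V=v(H_i)$ be a bounded version of $\mathbb E\{\phi(L_i)\mid H_i\,;o\}$. By (4), there is a bounded $W=w(H_i)$ that is a version of $\mathbb E\{\phi(L_i)\mid X_i\,;s\}$, and hence of $\mathbb E\{\phi(L_i)\mid H_i\,;s\}$. Then
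$$\begin{aligned}
\mathbb E\{G_i^s(V-W)^2\,;o\}&=\mathbb E\big[G_i^s(V-W)\{\phi(L_i)-W\}\,;o\big]\\
&=\mathbb E\big[G_i^o(V-W)\{\phi(L_i)-W\}\,;s\big]\\
&=0.
\end{aligned}$$
The three steps use, in turn, conditioning on $H_i$, Lemma 5.1, and conditioning on $X_i$.

Thus $V=W$ a.s. $[P_o]$ on the event $\{G_i^s>0\}$. Consider the function of $H_i$ equal to $W$ on this event and to $V$ elsewhere. It equals $V$ a.s. $[P_o]$ and $W$ a.s. $[P_s]$, so it is the common version required by (1). ∎

We are not aware of an earlier statement of Theorem 5.2. The restriction on the actions cannot simply be omitted: Counter-example 5.6 of Dawid and Constantinou (2014), which has a continuous action, satisfies (2)–(4) but not (1).

## 6 Conclusion

The theorem of Dawid and Constantinou follows from the chain rule once the likelihood ratio is taken with the strategy in the denominator. The action probabilities of a control strategy do not involve the unobservable variables, so they are positive along every observable history that the strategy can produce. The same idea covers discrete treatments with continuous covariates and outcomes.

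These results concern simple stability only. To evaluate the strategy by $G$-computation, one still needs the observable histories arising under $s$ to be represented under $o$. No positivity condition involving the unobservable variables is required.

## References

Constantinou P, Dawid AP (2017) Extended conditional independence and applications in causal inference. *Annals of Statistics* 45:2618–2653

Dawid AP (1979) Conditional independence in statistical theory (with discussion). *Journal of the Royal Statistical Society, Series B* 41:1–31

Dawid AP, Constantinou P (2014) A formal treatment of sequential ignorability. *Statistics in Biosciences* 6:166–188. arXiv:1307.1077

Dawid AP, Didelez V (2010) Identifying the consequences of dynamic treatment strategies: A decision-theoretic overview. *Statistics Surveys* 4:184–231

Murphy SA, van der Laan MJ, Robins JM, Conduct Problems Prevention Research Group (2001) Marginal mean models for dynamic regimes. *Journal of the American Statistical Association* 96:1410–1423

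Robins JM (1986) A new approach to causal inference in mortality studies with a sustained exposure period: Application to control of the healthy worker survivor effect. *Mathematical Modelling* 7:1393–1512

Robins JM, Hernán MA, Brumback B (2000) Marginal structural models and causal inference in epidemiology. *Epidemiology* 11:550–560

## A Appendix: The asymmetry between the regimes

To argue as in § 4 from irrelevance under $o$, we should have to divide by $g_o(h,u)$. This can vanish for some $u$ even when $p(h\,;o)>0$. Dawid and Constantinou (2014, Counter-example A.2) give a numerical table showing that simple stability can then fail. The following variant can be checked by inspection.

**Counter-example A.1** Consider a single stage, with $L_1$ constant and binary variables $(U,A,Y)$. In both regimes let $U$ be uniform and, given $(U,A)$, let $Y=U$ with probability $2/3$. Set $A=U$ under $o$, and $A=1$ under $s$.

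Then (2) and (3) hold by construction. Also $Y\perp\!\!\!\perp U\mid(A\,;o)$, since $A$ determines $U$ under $o$. But
$$P_o(Y=1\mid A=1)=\tfrac23,\qquad P_s(Y=1\mid A=1)=\tfrac12,$$
so (1) fails. ∎
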